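# On the Number of Long Steps Needed to Follow the Central Path of a Barrier Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound from below the number of line segments, or arcs of bounded degree, needed to follow a central path of a linear program with a large number $n$ of inequalities. The slacks must be tracked to within a constant factor, but the steps may have any length.

Let a differentiable, strictly convex, nonincreasing barrier for the orthant, self-concordant or not, be fixed before the constraints are given. We show that if $\ln 2\le\ln(1/\epsilon)\le\sqrt n$, then some linear program requires $\Omega(\sqrt n\ln(1/\epsilon))$ steps to reduce the gap by the factor $\epsilon$. For $\ln(1/\epsilon)$ up to $2^{\Omega(\sqrt n)}$ the same holds with the loss of a factor $O(\ln\ln(1/\epsilon))$.

We also give one explicit linear program on which $\Omega(\sqrt n\ln(1/\epsilon))$ steps are needed, whenever $\ln 2\le\ln(1/\epsilon)\le 2^{n/1000}$, for each of the logarithmic, volumetric, Lee–Sidford, universal, and entropic barriers. Methods that use only a one-sided wide neighborhood are not covered.

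## 1 Introduction

Since the work of Renegar [18] it has been known that a linear program with $n$ inequalities can be solved to relative accuracy $\epsilon$ in $O(\sqrt n\ln(n/\epsilon))$ Newton steps along the central path of the logarithmic barrier. Nesterov and Nemirovskii [15] extended this estimate to every self-concordant barrier, with its parameter $\nu$ in place of $n$. There are two natural ways to try to improve it. One is to take longer steps, by line searches or by extrapolation of higher order, as in predictor-corrector methods [12, 19]. The other is to change the barrier, and with it the path.

Nesterov and Todd [17] used the Riemannian metric given by the Hessian of the barrier to show that the estimate is sharp in a certain sense. For a logarithmically homogeneous barrier, the primal-dual central path is at most $\sqrt2$ times as long as a shortest curve. Hence short steps can reduce the duality gap no faster, up to a constant factor, than path-following does. Weaker comparisons for the primal path were obtained in [16].

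These arguments leave both possibilities open. A path of great Riemannian length may be straight, and then one long step suffices. Multiplying a barrier by a constant changes its parameter and all lengths, but does not move its path. For the same reason, the inequality $\nu\ge n$ for barriers on the orthant [15] says nothing about long steps.

In this paper we count the pieces of a curve that tracks the slacks along the path to within a constant factor. The pieces may be line segments or arcs of any fixed degree, and we do not ask how they are computed. We prove two lower bounds, both for large $n$.

The first concerns an arbitrary smooth, strictly convex, nonincreasing barrier for the orthant, chosen before the constraints are known, as is usual in conic optimization. Neither self-concordance nor separability is assumed. For $\ln2\le\ln(1/\epsilon)\le\sqrt n$, some linear program needs $\Omega(\sqrt n\ln(1/\epsilon))$ pieces. Thus, for $e^{-\sqrt n}\le\epsilon\le1/n$, short steps with the logarithmic barrier have the best worst-case order among all such barriers and all such curves. For higher accuracies, with $\ln(1/\epsilon)$ up to $2^{\Omega(\sqrt n)}$, we lose a factor $O(\ln\ln(1/\epsilon))$.

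The second concerns the standard barriers that are built from the constraints themselves. We give one polytope, of dimension at least $0.99n$, on which the logarithmic, volumetric, Lee–Sidford, universal, and entropic barriers all need $\Omega(\sqrt n\ln(1/\epsilon))$ pieces, for $\ln(1/\epsilon)$ up to $2^{n/1000}$. The canonical barrier satisfies the first of our two bounds on a similar polytope. We make no claim about arbitrary barriers tailored to the instance, or about methods that do not track the path, such as potential reduction.

Earlier lower bounds that grow with $n$ for a given reduction of the gap deal with the logarithmic barrier. Sonnevend, Stoer, and Zhao [19] and Todd and Ye [20] obtained bounds of order $n^{1/3}$. Deza, Nematollahi, and Terlaky [6] used repeated constraints to force $\sqrt n/\mathrm{polylog}(n)$ sharp turns. Mut and Terlaky [13] obtained the factor $n^{1/2-\delta}$, for any $\delta>0$, for a predictor-corrector method on a particular segment of such a path.

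In another direction, Allamigeon, Benchimol, Gaubert, and Joswig [1] proved exponential lower bounds by counting line segments. Allamigeon, Gaubert, and Vandame [3] extended them to general self-concordant barriers; see also [2]. These results allow wide neighborhoods, and [3] allows the barrier to depend on the instance. However, the number of steps they certify is only $O(\ln(1/\epsilon))$, so they do not address the factor $\sqrt n$.

We borrow the use of repeated constraints from [6] and the counting of pieces from [1, 2]. To reach high accuracies we use a hyperbolic form of the folding construction of Ben-Tal and Nemirovski [4]. General barriers are handled by an averaging argument: after the inequalities have been randomly scaled and permuted, the slack vector at a given point reveals almost nothing about which inequality is which.

Section 2 fixes our terminology. In Section 3 we construct the polytopes, and in Section 4 we show that a curve visiting many of their corners has many pieces. The two lower bounds are proved in Section 5. Section 6 treats the standard barriers one at a time.

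## 2 Some terminology

We consider problems of the form

$$\min\ \langle c,x\rangle\quad\text{s.t.}\quad s_i(x):=\langle a_i,x\rangle-b_i\ge0,\quad i=1,\dots,n, \tag{2.1}$$

where $x\in R^D$ and $c\neq0$. The feasible set $Q$ is assumed to be bounded and to contain *strictly feasible* points, at which all slacks $s_i$ are positive. The *gap* of a point is its objective value minus the optimal value.

Let $f$ be a strictly convex function on $\operatorname{int}Q$ that tends to $\infty$ at the boundary. Its *central path* consists of the points

$$x(t):=\arg\min_x\{t\langle c,x\rangle+f(x)\},\qquad t\ge0 .$$

This path is continuous, its gap is nonincreasing and tends to zero, and $x(t)$ minimizes $f$ among the points with the same objective value. We call $x(0)$ the *center*.

**Definition 2.1** *A function $F$ on $\operatorname{int}R^n_+$ is an* admissible barrier *if it is differentiable, strictly convex, nonincreasing in each variable, and tends to $\infty$ at the boundary. Its central path for (2.1) is that of $f(x):=F(s(x))$.*

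By strict convexity, all partial derivatives of an admissible barrier are negative.

We recall three properties of a $\nu$-self-concordant barrier $f$, with local norm $\|y\|_x:=\langle f''(x)y,y\rangle^{1/2}$; see Chapter 2 of [15].

1. The open unit ball of $\|\cdot\|_x$ about $x$ lies in the domain. For a barrier on $Q$ this gives
$$|\langle a_i,y\rangle|\le s_i(x)\|y\|_x. \tag{2.2}$$
2. We have $\langle f'(x),x'-x\rangle\le\nu$ for all $x'$ in the domain.
3. If $y$ is a recession direction of the domain, then $\|y\|_x\le-\langle f'(x),y\rangle$.

The Hessian is positive definite when the domain contains no line. Hence, by the second property, every self-concordant barrier for $R^n_+$ is admissible, whatever its parameter. So are many other functions, such as $\sum_i s_i^{-a}$ for $a>0$.

By a *path* we mean a continuous curve of strictly feasible points, defined on a compact interval. It *reduces the gap by the factor* $\epsilon$ if its final gap is $\epsilon$ times its initial gap. An *arc of degree* $p$ is a path whose coordinates are polynomials of degree at most $p$, possibly divided by a common nonvanishing polynomial of degree at most $p$. Line segments are arcs of degree one.

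**Definition 2.2** *Two strictly feasible points $x$ and $x'$ are* $\kappa$-close*, where $\kappa\ge1$, if*

$$\max_i\frac{s_i(x')}{s_i(x)}\le\kappa\min_i\frac{s_i(x')}{s_i(x)} .$$

*A path $\xi$* follows *a path $x(\cdot)$* at proximity $\kappa$ *if there is a nondecreasing function $\tau$ such that $\xi(\tau(t))$ and $x(t)$ are $\kappa$-close for all $t$.*

These notions are unchanged if the inequalities are permuted or multiplied by positive numbers. They include the usual measures of proximity.

**Lemma 2.1** *Let $f$ be a self-concordant barrier for $Q$.*

*(a) Two points at Riemannian distance at most $\beta$ in the metric $f''$ are $e^{2\beta}$-close.*

*(b) Let $t(x)$ be the real number $t$ minimizing the Newton decrement $\|tc+f'(x)\|_x^*$. Suppose that this minimum is at most $\beta<1/2$ along a path $\xi$. Suppose also that $t(\cdot)$ is at most $t_0\ge0$ at the start of $\xi$ and at least $t_1>t_0$ at its end. Then $\xi$ follows the central path on $[t_0,t_1]$ at proximity $1/(1-2\beta)$.*

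**Proof:** By (2.2), each $\ln s_i$ is 1-Lipschitz in the Riemannian metric, which gives (a).

For (b), note that $t(\cdot)$ is continuous, and let $\tau(t)$ be the first time at which it takes the value $t$ on $\xi$. The function $\tau$ is nondecreasing. For $x=\xi(\tau(t))$ we have $\|x(t)-x\|_x\le\beta/(1-\beta)$ by Theorem 4.1.13 of [14]. Now apply (2.2). □

For fixed $\kappa>1$, the short-step method follows any segment of the central path that reduces the gap by a factor $\epsilon\le1/2$, at proximity $\kappa$, using

$$O(\sqrt\nu\,\ln(\nu/\epsilon)) \tag{2.3}$$

line segments; see Section 4.2 of [14]. This is the estimate with which our bounds should be compared.

## 3 A family of polytopes and its main properties

Our polytopes are modeled on the planar set

$$\{(u,v,\gamma):\ u+v=1,\ u,v\ge0,\ 0\le\gamma\le\sqrt{uv}\},$$

with objective $v$. The curved part of the boundary will be replaced by a polygon with many corners. A large group of further inequalities will push the central path toward large $\gamma$, and hence into these corners.

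Fix $h\in(0,1/100]$ and integers $q\ge1$ and $\ell\ge0$ such that $S:=qh\ge8$. Put $S_k:=2^kS$ and $\Lambda:=\ell+1$. We use variables $\gamma$ and $u_k,v_k$ for $0\le k\le\ell$, subject to the equations

$$u_\ell+v_\ell=1,\qquad e^{S_k}u_k+e^{-S_k}v_k=u_{k+1}+v_{k+1}\quad(0\le k<\ell). \tag{3.1}$$

These serve to eliminate the variables $u_k$. The *light* inequalities are

$$u_{k+1}-e^{-S_k}v_k\ge0,\qquad v_{k+1}-e^{-S_k}v_k\ge0\qquad(0\le k<\ell), \tag{3.2}$$

$$u_0\ge0,\qquad v_0\ge0, \tag{3.3}$$

$$\sigma_j:=e^{-jh}u_0+e^{jh}v_0-2\gamma\ge0\qquad(-q\le j\le q). \tag{3.4}$$

There are $n_0:=2\ell+2q+3$ of them. Given $n>n_0$, we add $d:=n-n_0$ *heavy* inequalities in one of two ways.

- The polytope $Q_1$ has $d$ copies of $\gamma\ge0$. Its dimension is $\ell+2$.
- In the polytope $Q_2$ we put $\gamma:=z_1+\dots+z_d$ and require $z_i\ge0$ for all $i$. Its dimension is $d+\ell+1$.

Both polytopes are bounded, since all variables are nonnegative and (3.1) and (3.4) bound them from above. The objective is $v_\ell$. Its optimal value is zero, attained when $\gamma$ and all $v_k$ vanish. Exchanging $u_\ell$ and $v_\ell$ is a symmetry of each polytope that permutes its inequalities. Unless we say otherwise, the statements below apply to both polytopes.

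At a feasible point with $u_0v_0>0$, all $u_k$ and $v_k$ are positive, and we write

$$u_k=r_ke^{\theta_k},\qquad v_k=r_ke^{-\theta_k}.$$

We call $\theta:=\theta_\ell$ the *level* of the point. It determines $r_\ell$ and the gap $v_\ell=1/(1+e^{2\theta})$. In these coordinates

$$\sigma_j=2r_0\cosh(\theta_0-jh)-2\gamma, \tag{3.5}$$

and the second equation in (3.1) reads $r_k\cosh(\theta_k+S_k)=r_{k+1}\cosh\theta_{k+1}$. Dividing (3.2) by $u_{k+1}+v_{k+1}$, we see that it is equivalent to

$$\alpha_k:=\theta_k+S_k-|\theta_{k+1}|\ge0 .$$

Moreover,

$$\ln\frac{r_{k+1}}{r_k}=\int_{|\theta_{k+1}|}^{|\theta_{k+1}|+\alpha_k}\tanh\tau\,d\tau\in[0,\alpha_k]. \tag{3.6}$$

Conversely, a level and any numbers $\alpha_k\ge0$ determine a solution of (3.1)–(3.3). The inequalities are strict if all $\alpha_k>0$.

The choice $\alpha_k=0$ for all $k$ will be called *exact folding*. It gives $r_k=r_\ell$ and $\theta_k=\bar\theta_k$, where

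$$\bar\theta_\ell:=\theta,\qquad\bar\theta_k:=|\bar\theta_{k+1}|-S_k .$$

By (3.5), exact folding with $\gamma=r_\ell$ is feasible. For general $\alpha_k$ we have

$$|\theta_k-\bar\theta_k|\le\sum_{i\ge k}\alpha_i . \tag{3.7}$$

A level $\theta$ is *regular* if $|\theta|\le S_\ell$ and its distance from the integer multiples of $S$ is at least 2. Exact folding preserves this distance and gives $|\bar\theta_k|\le S_k$. So at a regular level we have $|\bar\theta_k|\ge2$ for all $k$, and $|\bar\theta_0|\le S-2$. On any interval of regular levels, $\theta\mapsto\bar\theta_0$ is an isometry.

The first lemma says that points with large $\gamma$ are folded almost exactly. On each level put

$$\bar\gamma:=r_\ell\cosh(h/2).$$

**Lemma 3.1** *Let a feasible point at a regular level satisfy $\gamma\ge e^{-1/4}r_\ell$, and let $\Delta:=\ln(\bar\gamma/\gamma)$. Then $u_0v_0>0$, and for all $k$*

$$0\le\ln(r_\ell/r_k)\le\Delta,\qquad\sum_i\alpha_i\le2\Delta,\qquad|\theta_k-\bar\theta_k|\le2\Delta .$$

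**Proof:** Suppose first that $\sqrt{u_0v_0}\ge e^{-1/2}r_\ell$. We claim that

$$\sum_{i\ge k}\alpha_i\le2\ln(r_\ell/r_k)\le1\quad\text{for all }k.$$

The second inequality holds because $r_k\ge r_0$, and the first is trivial for $k=\ell$. If the claim holds for $k+1$, then $|\theta_{k+1}|\ge1$ by (3.7). Since $\tanh1>1/2$, (3.6) gives $\alpha_k\le2\ln(r_{k+1}/r_k)$, and the claim follows for $k$.

In particular $|\theta_0|\le S-1$, so $|\theta_0-jh|\le h/2$ for some $|j|\le q$. Then $\sigma_j\ge0$ yields $\gamma\le r_0\cosh(h/2)$. Thus

$$\ln(r_\ell/r_0)\le\Delta\le\tfrac14+\tfrac18h^2<\tfrac12,$$

and all the assertions follow.

It remains to remove the initial assumption. The feasible points at this level with $\gamma\ge e^{-1/4}r_\ell$ form a convex set. We have just shown that the continuous function $\sqrt{u_0v_0}$ does not take the value $e^{-1/2}r_\ell$ on this set. It takes the value $r_\ell$ under exact folding, so it exceeds $e^{-1/2}r_\ell$ throughout. □

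A regular level is a *corner level*, for the *corner* $j$, if $\bar\theta_0=(j+\frac12)h$ with $j$ an integer. At such a level, exact folding with $\gamma=\bar\gamma$ is feasible and has $\sigma_j=\sigma_{j+1}=0$. Part (b) of the next lemma supplies the points at which we shall test an unknown barrier.

**Lemma 3.2** *Fix a corner level for the corner $j$, and let $0<\delta\le h^2$.*

*(a) Every feasible point at this level with $\gamma\ge e^{-\delta}\bar\gamma$ satisfies $\sigma_j+\sigma_{j+1}\le5\delta\gamma$.*

*(b) There are a strictly feasible point $\hat x\in Q_1$ at this level, with $\hat\gamma=e^{-\delta/2}\bar\gamma$, and numbers $\beta_i\ge0$ indexed by the light inequalities, with*

$$\sum_i\beta_i\le210\Lambda^2+15q\delta,$$

*that have the following property. Every $x\in Q_1$ at this level with $\gamma=e^{-\delta}\bar\gamma$ satisfies $s_i(x)\le(1+\beta_i)s_i(\hat x)$ for all light $i$.*

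**Proof:** From (3.5),

$$\sigma_j+\sigma_{j+1}=4r_0\cosh(h/2)\cosh\bigl(\theta_0-(j+\tfrac12)h\bigr)-4\gamma . \tag{3.8}$$

By Lemma 3.1 this is at most $4\gamma(e^\delta\cosh2\delta-1)\le5\delta\gamma$, which proves (a).

For (b), define $\hat x$ by taking $\hat\alpha_k=\eta:=\delta/(8\Lambda)$ for all $k$. By (3.6) and (3.7),

$$0\le\ln(r_\ell/\hat r_k)\le\delta/8,\qquad|\hat\theta_k-\bar\theta_k|\le\delta/8 .$$

For $x$ as in the statement, Lemma 3.1 then gives

$$\alpha_k\le2\delta,\qquad u_k\le(1+4\delta)\hat u_k,\qquad v_k\le(1+4\delta)\hat v_k. \tag{3.9}$$

So $\beta_i=1$ will do for the two inequalities (3.3).

Consider next the pair (3.2). Both $\theta_{k+1}$ and $\hat\theta_{k+1}$ have the sign of $\bar\theta_{k+1}$, and both have absolute value at least 1. Hence the smaller of $u_{k+1}$ and $v_{k+1}$ is the same variable at $x$ and at $\hat x$. Call it $y$, and call the larger one $y'$. By (3.6),

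$$e^{-S_k}v_k/y=(r_k/r_{k+1})e^{-\alpha_k}\in[e^{-2\alpha_k},e^{-\alpha_k}].$$

The slack involving $y$ is therefore at most $2\alpha_ky\le8\delta\hat y$ at $x$, and at least $\eta\hat y/2$ at $\hat x$. The ratio is at most $128\Lambda$. The slack involving $y'$ is at most $2\hat y'$ at $x$, and at least $\hat y'-\hat y\ge\hat y'/2$ at $\hat x$. This ratio is at most 4. Altogether, (3.2) and (3.3) contribute at most $132\Lambda^2+2$ to $\sum\beta_i$.

Finally, consider $\sigma_i$. Write $|\bar\theta_0-ih|=(k+\frac12)h$, and note that each integer $k\ge0$ arises for at most two indices $i$. Put $g_i:=\sigma_i+2\gamma$. Since $\cosh((k+\frac12)h)\ge\cosh(h/2)\cosh kh$, we have

$$\frac{\hat g_i}{2\hat\gamma}\ge e^{\delta/4}\cosh kh\ge1+\frac\delta4+\frac{k^2h^2}2 .$$

In particular $\hat\sigma_i>0$, so $\hat x$ is strictly feasible. By (3.9),

$$\sigma_i-\hat\sigma_i\le4\delta\hat g_i+2(\hat\gamma-\gamma)\le5\delta\hat g_i .$$

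We may thus take

$$\beta_i=5\delta\left(1+\frac1{\delta/4+k^2h^2/2}\right).$$

As $\delta\le h^2$, these numbers sum to at most

$$5\delta(2q+1)+10\sum_{k\ge0}\frac1{1/4+k^2/2}\le15q\delta+73 .$$

Adding the two contributions completes the proof. □

## 4 Curves through many corners

**Definition 4.1** *A strictly feasible point is* $\kappa$-tight *at the corner $j$, where $-q\le j<q$, if*

$$\sigma_j+\sigma_{j+1}\le\frac{h^2\gamma}{2\kappa}.$$

The quantity $\gamma$ is a slack in $Q_1$ and a sum of slacks in $Q_2$. Hence a point that is $\kappa$-close to a $\kappa$-tight point is 1-tight at the same corner.

**Lemma 4.1** *An arc of degree $p$ contains 1-tight points for at most $p+1$ different corners.*

**Proof:** Let a point be 1-tight at $j$. By (3.8),

$$r_0\cosh(h/2)\le\gamma(1+h^2/8)<\gamma\cosh(h/2),$$

so that $\gamma^2-u_0v_0>0$. We also have $jh<\theta_0<(j+1)h$. Indeed, $\theta_0\le jh$ would give

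$$\sigma_{j+1}+2\gamma\ge(\sigma_j+2\gamma)\cosh h\ge2\gamma+h^2\gamma,$$

contrary to tightness, and the case $\theta_0\ge(j+1)h$ is symmetric.

Along the arc, $\gamma^2-u_0v_0$ has the sign of a polynomial of degree at most $2p$. Between two consecutive intervals on which this polynomial is positive lie at least two of its zeros, counted with multiplicity. So there are at most $p+1$ such intervals.

On each interval, $\theta_0$ is continuous. It cannot equal $ih$ with $|i|\le q$, because $\sigma_i\ge0$ would then give $r_0\ge\gamma$. Hence each interval contains 1-tight points for at most one corner. □

Now let $\epsilon\le1/2$, put

$$T:=\tfrac12\ln(1/\epsilon)\ge\tfrac13,$$

and assume that $2+T\le S_\ell$. Starting from the level 2, regular intervals of length $S-4\ge4$ alternate with irregular intervals of length 4. So the regular levels in $[2,2+T]$ form intervals $I_1,\dots,I_J$ with

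$$\sum_{i=1}^J|I_i|\ge T/2,\qquad J\le1+T/S\le1+T/8. \tag{4.1}$$

Consider a path that starts at level 2, where the gap is $g_0:=1/(1+e^4)$, and reduces the gap by the factor $\epsilon$. It ends at a level of at least $2+T$. Its $i$th *sweep* is the portion between its first visits to the two endpoints of $I_i$.

**Lemma 4.2** *Suppose that the $i$th sweep of such a path contains $\kappa$-tight points for $K_i$ different corners, and that $\sum_iK_i\ge T/(8h)$. Let $\xi$ follow the path at proximity $\kappa$ and consist of $N$ arcs of degree $p$, where $p+1\le q/16$. Then*

$$N\ge\frac{\ln(1/\epsilon)}{32(p+1)h}.$$

**Proof:** Number the arcs in order. Assign to each $t$ the first arc whose parameter interval contains $\tau(t)$. This assignment is nondecreasing. By Lemma 4.1 it takes at least $K_i/(p+1)$ values during the $i$th sweep, and so increases there by at least $K_i/(p+1)-1$. Therefore

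$$N\ge\frac{\sum_iK_i}{p+1}-(J-1)\ge\frac T{8h(p+1)}-\frac T{qh}\ge\frac T{16h(p+1)}.$$

□

The interval $I_i$ contains at least $|I_i|/h-1$ corner levels, and these belong to different corners. By (4.1), the number $M$ of corner levels in $[2,2+T]$ therefore satisfies

$$M\ge\frac T{2h}-1-\frac T8\ge\frac T{4h}. \tag{4.2}$$

So Lemma 4.2 applies to any central path that is $\kappa$-tight, at the corresponding corner, on at least half of these levels.

## 5 Lower bounds on the complexity of long-step methods

We can now prove the main results. Throughout, $c_0:=10^{-11}$. We have made no attempt to optimize the constants.

### 5.1 Barriers chosen in advance

Let $F$ be an admissible barrier for $R^n_+$. At a point $Y$, it divides its weight among the coordinates in the proportions

$$\phi_k(Y):=\frac{Y_k\,\partial_kF(Y)}{\langle F'(Y),Y\rangle}>0,\qquad\sum_k\phi_k(Y)=1 .$$

We have no control over these proportions at any given point. However, we can prevent the barrier from favoring a particular inequality.

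Let $\pi$ be a uniformly random permutation of $\{1,\dots,n\}$. Let $U_1,\dots,U_n$ be independent of each other and of $\pi$, with density $e^{-|u|/B}/(2B)$. For a positive vector $s$, define $Y(s)$ and $\omega_i(s)$ by

$$Y(s)_{\pi(i)}:=e^{U_i}s_i,\qquad\omega_i(s):=\phi_{\pi(i)}(Y(s)).$$

**Lemma 5.1** *If $|\ln s_i|\le B/8$ for all $i$, then $\mathbb E\,\omega_i(s)\le2/n$ for all $i$.*

**Proof:** The joint density of $\pi$ and $\ln Y(s)$ is proportional to

$$\prod_i\exp\bigl(-|\ln Y_{\pi(i)}-\ln s_i|/B\bigr).$$

Keep $Y$ fixed and exchange the values $\pi(i)$ and $\pi(j)$. This changes two factors, each by a ratio of at most $e^{1/4}$, and it turns $\omega_i$ into $\omega_j$. Hence $\mathbb E\,\omega_i\le e^{1/2}\,\mathbb E\,\omega_j$ for every $j$. Now average over $j$ and use $\sum_j\omega_j=1$. □

**Theorem 5.1** *Let $F$ be an admissible barrier for $R^n_+$. Let $0<\epsilon\le1/2$, $\kappa\ge1$, and $p\ge1$, and put*

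$$\Lambda:=1+\max\left\{0,\left\lceil\log_2\frac{\ln(1/\epsilon)}{\sqrt n}\right\rceil\right\}.$$

*Assume that $\kappa\Lambda^2\le c_0n$ and $p\le c_0n$. Then there is a problem (2.1), with $n$ inequalities and $\Lambda+1$ variables, whose central path for $F$ has a segment with the following properties. The segment reduces the gap by the factor $\epsilon$. If a path made of $N$ arcs of degree $p$ follows it at proximity $\kappa$, then*

$$N\ge\frac{c_0}{p\Lambda}\sqrt{\frac n\kappa}\,\ln\frac1\epsilon . \tag{5.1}$$

**Proof:** We use the polytope $Q_1$ with

$$\ell:=\Lambda-1,\qquad q:=\lfloor n/1000\rfloor,\qquad\delta:=10^6\Lambda^2/n,\qquad h:=\sqrt{10\kappa\delta}. \tag{5.2}$$

The hypotheses give $h\le1/100$, $S\ge\sqrt n\ge8$, $n_0\le n/100$, and $p+1\le q/16$. Also $T\le2^\ell\sqrt n/2\le S_\ell/2$, so $2+T\le S_\ell$.

By symmetry there are $2M$ corner levels with $2\le|\theta|\le2+T$. For each of them take the point $\hat x$ of Lemma 3.2(b). Choose $B$ so large that Lemma 5.1 applies to the slack vectors of all these points. Now scale and permute the inequalities of $Q_1$ at random, as above. The barrier of the resulting problem is

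$$f(x):=F(Y(s(x))).$$

Call one of these levels *bad* if the minimizer of $f$ on it has $\gamma<e^{-\delta}\bar\gamma$. We show that each level is bad with probability less than $1/4$.

At a bad level, the line segment from $\hat x$ to the minimizer contains a point $x$ with $\gamma=e^{-\delta}\bar\gamma$. By convexity $f(x)\le f(\hat x)$, and so $\langle f'(\hat x),x-\hat x\rangle\le0$. Put $\omega_i:=\omega_i(s(\hat x))$. Since $\langle F'(Y),Y\rangle<0$, the last inequality means that

$$\sum_{i=1}^n\omega_i\left(\frac{s_i(x)}{s_i(\hat x)}-1\right)\ge0 .$$

For a heavy inequality, the expression in parentheses equals $e^{-\delta/2}-1\le-\delta/4$. For a light inequality it is at most $\beta_i$. Hence, at a bad level,

$$\sum_{i\ \mathrm{light}}\omega_i\left(\beta_i+\frac\delta4\right)\ge\frac\delta4 .$$

Neither $\hat x$ nor the numbers $\beta_i$ depend on the random choices. So Lemma 5.1 and Markov's inequality bound the probability of this event by

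$$\frac4\delta\cdot\frac2n\left(210\Lambda^2+15q\delta+\frac{n_0\delta}4\right)=\frac{1680\Lambda^2}{n\delta}+\frac{120q}n+\frac{2n_0}n<\frac14 .$$

We can therefore fix a scaling and a permutation for which at most $M/2$ of the $2M$ levels are bad.

We may assume that the center of $f$ has level at most zero. Otherwise we exchange $u_\ell$ and $v_\ell$, which amounts to using the objective $u_\ell$. The central path then passes through the minimizers of $f$ on all positive levels, in increasing order of level.

Take the segment that starts at level 2 and reduces the gap by the factor $\epsilon$. At least $M/2$ of the corner levels in $[2,2+T]$ are not bad. Since $5\delta=h^2/(2\kappa)$, Lemma 3.2(a) shows that the path is $\kappa$-tight on each of them. By (4.2) and Lemma 4.2,

$$N\ge\frac{\ln(1/\epsilon)}{32(p+1)h},\qquad\text{where }h=\Lambda\sqrt{10^7\kappa/n}.$$

This implies (5.1). □

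**Corollary 5.1** *Fix $\kappa>1$ and $p\ge1$. Let $N_F(n,\epsilon)$ be the number of arcs of degree $p$ needed to follow the central path of $F$ at proximity $\kappa$, in the worst case over all problems with $n$ inequalities and all segments that reduce the gap by the factor $\epsilon$. For large $n$ and $e^{-\sqrt n}\le\epsilon\le1/n$,*

$$\min_{F\ \mathrm{admissible}}N_F(n,\epsilon)=\Theta\bigl(\sqrt n\,\ln(1/\epsilon)\bigr),$$

*and the logarithmic barrier attains this order.*

**Proof:** In this range $\Lambda=1$. Combine Theorem 5.1 with (2.3). □

A self-concordant barrier for the positive semidefinite matrices of order $n$ restricts to an admissible barrier on the diagonal matrices. So Theorem 5.1 also applies to every such barrier for semidefinite programming.

It is essential that $F$ be chosen first. When $\Lambda=1$ the hard problem has only two variables, and its universal barrier needs just $O(\ln(1/\epsilon))$ steps. To treat barriers that take the dimension into account, we turn to $Q_2$.

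### 5.2 Paths of balanced points

**Definition 5.1** *A strictly feasible point $x$ of (2.1) is* $m$-balanced *if there are weights $w_i\in[0,1]$, with $\sum_iw_i\ge m$, such that $\sum_iw_ia_i/s_i(x)$ is a multiple of $c$.*

The weights may depend in any way on the problem and on the point. The definition implies that

$$\sum_{i=1}^nw_i\left(\frac{s_i(x')}{s_i(x)}-1\right)=0\qquad\text{whenever }\langle c,x'\rangle=\langle c,x\rangle . \tag{5.3}$$

**Theorem 5.2** *Let $m\le n$ and $1\le\kappa\le c_0m$. Consider the problem of minimizing $v_\ell$ over $Q_2$, with*

$$q=\ell:=\lfloor m/500\rfloor,\qquad h:=5\sqrt{\kappa/m}.$$

*It has $n$ inequalities and dimension at least $0.99n$. Let $1\le p\le c_0m$ and $\ln2\le\ln(1/\epsilon)\le2^{m/500}$. Take any path of $m$-balanced points along which the gap goes from $g_0=1/(1+e^4)$ to $\epsilon g_0$. If a path made of $N$ arcs of degree $p$ follows it at proximity $\kappa$, then*

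$$N\ge\frac1{160(p+1)}\sqrt{\frac m\kappa}\,\ln\frac1\epsilon .$$

**Proof:** The hypotheses give $h\le1/100$, $S\ge8$, $n_0\le m/100$, and $p+1\le q/16$. In particular the dimension is at least $n-n_0\ge0.99n$. Also $T\le2^\ell$, so $2+T\le S_\ell$. At an $m$-balanced point $x$, the total weight $W$ of the heavy inequalities satisfies $W\ge m-n_0\ge0.99m$.

We first show that each sweep crosses many corners. Let $x$ be $m$-balanced, at a regular level. Apply (5.3) to the feasible point $x'$ given by exact folding and $z':=(r_\ell/\gamma)z$. Each light term is at least $-1$, so

$$W(r_\ell/\gamma-1)\le n_0,\qquad\text{whence}\qquad r_\ell/\gamma\le1+\tfrac1{99}.$$

Lemma 3.1 applies with $\Delta\le1/90$, and gives $|\theta_0-\bar\theta_0|\le1/45$.

We use this at the two ends of the $i$th sweep. By continuity, $\theta_0$ takes during the sweep every value in a subinterval of $[-S+1,S-1]$ of length at least $|I_i|-2/45$. The number $K_i$ of values of the form $(j+\frac12)h$ in this subinterval is at least $(|I_i|-0.06)/h$. By (4.1) and $T\ge1/3$,

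$$\sum_iK_i\ge\frac{T/2-0.06(1+T/8)}h\ge\frac T{4h}.$$

Next we show that an $m$-balanced point with $\theta_0=(j+\frac12)h$ is $\kappa$-tight at $j$. Apply (5.3) to the point $x'$ obtained by doubling $z$ and keeping all $u_k$ and $v_k$ fixed. This gives

$$W\le2\gamma\sum_{i=-q}^q\frac1{\sigma_i}.$$

Here $\sigma_j=\sigma_{j+1}=:\sigma>0$. If $|\theta_0-ih|=(k+\frac12)h$ with $k\ge1$, then

$$\sigma_i\ge\sigma_i-\sigma=2r_0\bigl(\cosh((k+\tfrac12)h)-\cosh(h/2)\bigr)\ge r_0h^2k(k+1).$$

Each $k$ arises at most twice, and $\gamma\le r_0\cosh(h/2)\le2r_0$. It follows that

$$W\le\frac{4\gamma}\sigma+\frac8{h^2}.$$

On the other hand, $W\ge0.99m\ge(16\kappa+8)/h^2$. Hence $4\gamma/\sigma\ge16\kappa/h^2$, that is, $2\sigma\le h^2\gamma/(2\kappa)$, as required.

The theorem now follows from Lemma 4.2. □

## 6 Central paths for standard barriers

In this section $D$ denotes the dimension of $Q$.

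**Theorem 6.1** *Let $\kappa$ and $p$ lie between $1$ and $c_0n/2$, and consider the problem of Theorem 5.2 with $m=n/2$. Let $f$ be its logarithmic, volumetric, Lee–Sidford, universal, or entropic barrier, or any positive combination of these. Let $\ln2\le\ln(1/\epsilon)\le2^{n/1000}$. Then at least*

$$\frac1{160(p+1)}\sqrt{\frac n{2\kappa}}\,\ln\frac1\epsilon$$

*arcs of degree $p$ are needed to follow the central path of $f$, at proximity $\kappa$, from gap $g_0$ to gap $\epsilon g_0$.*

**Proof:** In Sections 6.1–6.4 we verify that each of the five barriers, suitably scaled, satisfies at every interior point of a polytope

$$-f'(x)=\sum_iw_i\frac{a_i}{s_i(x)},\qquad0\le w_i\le1,\qquad\sum_iw_i\ge D. \tag{6.1}$$

This property is preserved by convex combinations, and scaling does not move the central path. Since $D\ge n/2$, all central points are $(n/2)$-balanced. Each of these barriers is invariant under the exchange of $u_\ell$ and $v_\ell$. So its center has level zero, and its central path contains the segment in question. Now apply Theorem 5.2. □

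The logarithmic, universal, and entropic barriers have parameter $O(n)$ [5, 11, 15]. For these three, with $\kappa>1$ and $p$ fixed and $\epsilon\le1/n$, the bound matches (2.3) up to a constant factor. For the Lee–Sidford barrier it matches up to a power of $\ln n$.

### 6.1 The logarithmic barrier

For $f=-\sum_i\ln s_i$, (6.1) holds with all $w_i=1$. An exponential limit on $\ln(1/\epsilon)$ is unavoidable here, since the whole central path can be traversed with $2^{O(n)}$ line segments [2].

Theorem 5.2 also applies directly to primal-dual methods. Let $y\ge0$ be dual feasible, so that $\sum_iy_ia_i=c$, and let $\mu$ be the average of the products $s_i(x)y_i$. If

$$s_i(x)y_i\le\lambda\mu\quad\text{for all }i, \tag{6.2}$$

then $x$ is $(n/\lambda)$-balanced, with weights $s_i(x)y_i/(\lambda\mu)$. Every path follows itself at proximity 1, so we obtain the following.

**Corollary 6.1** *Fix $\lambda\ge1$ and $p\ge1$, let $n$ be large, and take the problem of Theorem 5.2 with $m=n/\lambda$ and $\kappa=1$. Suppose that a feasible primal-dual method moves along arcs of degree $p$, and that (6.2) holds at every point of these arcs. If $\ln2\le\ln(1/\epsilon)\le2^{n/(500\lambda)}$, then it needs $\Omega(\sqrt n\ln(1/\epsilon))$ arcs to bring the primal gap from $g_0$ to $\epsilon g_0$.* □

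This covers the Euclidean neighborhoods of the central path and the two-sided $\ell_\infty$-neighborhoods.

No bound of this kind is possible if the products are bounded only from below. Consider the chord joining the primal-dual central points with parameters $\mu$ and $\mu/2$. On it, every product is at least

$$\bigl((1-\tau)\sqrt\mu+\tau\sqrt{\mu/2}\bigr)^2\ge\mu/2,$$

while their average is at most $\mu$. Thus one line segment in a one-sided neighborhood halves the duality gap. Lower bounds for such neighborhoods that grow with $n$ must restrict the search directions, as in [20].

### 6.2 The volumetric and Lee–Sidford barriers

Let $A_x$ be the matrix with rows $a_i^T/s_i(x)$. Vaidya's volumetric barrier [21] is

$$f(x)=\tfrac12\ln\det(A_x^TA_x).$$

Differentiation gives $-f'(x)=A_x^Tw$, where $w$ is the diagonal of the orthogonal projection onto the range of $A_x$. The diagonal entries of a projection of rank $D$ lie in $[0,1]$ and sum to $D$, so (6.1) holds.

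For the barrier of Lee and Sidford, $-f'(x)=A_x^Tw$ with $w$ the vector of Lewis weights of $A_x$; see Section 5 of [10]. These weights form the diagonal of the corresponding projection for a positive row scaling of $A_x$. So (6.1) holds again.

### 6.3 The universal barrier

The universal barrier [15] is $f(x)=\ln\operatorname{vol}((Q-x)^\circ)$, where $^\circ$ denotes the polar. Let $C$ be the cone of affine functions that are nonnegative on $Q$. Integrating first over the constant term gives the familiar formula (compare Güler [8])

$$D!\,\operatorname{vol}((Q-x)^\circ)=\int_Ce^{-g(x)}\,dg .$$

As $Q$ is bounded, $C$ is generated by $s_1,\dots,s_n$. Triangulate it into simplicial cones, each spanned by $D+1$ of these generators, with index sets $G$. The integral becomes

$$\sum_G\frac{k_G}{\prod_{i\in G}s_i(x)}$$

with constants $k_G>0$. Let $w_i$ be the fraction of this sum contributed by the sets $G$ containing $i$. Then (6.1) holds, with $\sum_iw_i=D+1$.

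### 6.4 The entropic barrier

For the entropic barrier of Bubeck and Eldan [5], $y=f'(x)$ is the vector for which the probability density $\varphi(\zeta)\propto e^{\langle y,\zeta\rangle}$ on $Q$ has mean $x$.

Choose one inequality for each facet of $Q$. For these, let $\lambda_i$ be the integral of $\varphi/\|a_i\|_2$ over the facet. Put $\lambda_i=0$ for the other inequalities. The divergence theorem, applied to $\nabla\varphi=\varphi y$ and to the vector field $(\zeta-x)\varphi(\zeta)$, gives

$$-y=\sum_i\lambda_ia_i,\qquad D=\sum_i\lambda_is_i(x).$$

So it suffices to show that $w_i:=\lambda_is_i(x)\le1$ when $\lambda_i>0$.

If $\zeta$ has density $\varphi$, then $s_i(\zeta)$ has a log-concave density on $[0,\infty)$, whose value at zero is $\lambda_i$. A log-concave density has a nondecreasing hazard rate. Hence the probability that $s_i(\zeta)>\tau$ is at most $e^{-\lambda_i\tau}$. The mean $s_i(x)$ is therefore at most $1/\lambda_i$, which proves (6.1).

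### 6.5 The canonical barrier

The canonical barrier of Hildebrand [9] and Fox [7] is a logarithmically homogeneous self-concordant barrier, with parameter $D+1$, for the cone over $Q$. We do not know whether it satisfies (6.1). However, the value of its parameter is enough to give the slightly weaker bound (5.1).

**Proposition 6.1** *Let $n,\epsilon,\kappa,p$ satisfy the hypotheses of Theorem 5.1, and construct $Q_2$ with the parameters (5.2). Let $f$ be the restriction to $Q_2$ of any $\nu$-logarithmically homogeneous self-concordant barrier $\hat F$ for the cone over $Q_2$, with $\nu\le D+1$. Then, for one of the objectives $u_\ell$ and $v_\ell$, the bound (5.1) holds for a segment of the central path of $f$ that reduces the gap by the factor $\epsilon$.*

**Proof:** The cone over $Q_2$ is obtained by dropping the equation $u_\ell+v_\ell=1$. Let $x$ minimize $f$ on a corner level. Then $\hat F'(x)$ is a linear combination of the functionals $u_\ell$ and $v_\ell$. By logarithmic homogeneity,

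$$-\langle\hat F'(x),x'\rangle=-\langle\hat F'(x),x\rangle=\nu$$

for every $x'$ at the same level.

Let $x^i$ be the feasible point at this level given by exact folding, with $z_i=\bar\gamma$ and all other components of $z$ zero. It is a recession direction of the cone. By the first and third properties recalled in Section 2,

$$\bar\gamma/z_i(x)\le\|x^i\|_x\le\nu .$$

Thus $z_i(x)\ge\bar\gamma/\nu$ for every $i$, and $\gamma\ge(d/\nu)\bar\gamma$ at $x$. Since $\nu\le d+\ell+2$ and $d\ge0.99n$, we have

$$\ln(\nu/d)\le(\ell+2)/d\le\delta .$$

So no corner level is bad, in the sense of the proof of Theorem 5.1, and the last two paragraphs of that proof apply without change. □
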